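# Universal MMSE Equalization Without Training: All Spectral Nulls Cost the Same

Claude

*Autonomous unpublished manuscript*

***Abstract*—An arbitrary bounded sequence passes through a known finite impulse response channel and is observed in independent noise of known variance. We ask how closely a causal receiver that never sees a clean sample can approach the mean-squared error (MSE) of the best linear equalizer for that sequence. For long equalizers we find the minimax regret on every channel, up to logarithmic factors. Against equalizers of bounded peak gain, which may be as long as the record length $n$, the regret per symbol is $n^{-1/2}$ if the channel has no spectral null and $n^{-1/3}$ if it has one. Against all equalizers of order $d$, with $n^{1/3}\le d\le n$, the two rates are $d/n$ and $\sqrt{d/n}$. The number, location and order of the nulls do not affect the rates. In fact, the slower rates are attained uniformly over all channels of a given memory, however ill-conditioned. Our equalizer learns the input of a matched filter, where the gradient of the unobserved loss can be measured without inverting the channel.**

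***Index Terms*—Deconvolution, individual sequences, minimax regret, MMSE equalization, online learning, spectral nulls, universal filtering.**

## I. Introduction

Recovering a signal from a blurred and noisy copy is the problem for which Wiener's theory [1] was built. His solution needs the spectrum of the signal. Adaptive equalizers replace that knowledge with training symbols, and blind equalizers replace it with statistical assumptions on the source [2]. We ask what can be done with none of these, when the receiver knows only its own measuring device.

Moon and Weissman [3] answered this question when there is no blur. They observed that the squared error of a finite impulse response (FIR) filter has an unbiased estimate that involves only the noisy data and the noise variance. From it they built a filter with regret $O(\log n/n)$ against FIR filters of a fixed order $d$, for every bounded signal. Garber and Hazan [4] obtained a guarantee on every time interval, with total regret of order $d^4\log n$.

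A channel changes the nature of the problem. The unbiased estimate now contains the inverse of the channel, and at a spectral null that inverse does not exist. Near the null the signal is almost invisible, but it still influences which equalizer is best. One therefore expects the regret to worsen as the null gets deeper.

We show that for long equalizers it does not. There are exactly two regimes, according to whether the frequency response vanishes somewhere. A simple null already forces the slower rate, and no channel is worse.

Three other lines of work are related. Unbiased risk estimation for inverse problems is studied in [5]–[7]. Those estimators are noncausal, and the remainder terms in [5], [6] involve the inverse singular values of the operator. Online learning for linear systems gives logarithmic regret for predicting *observed* outputs [8], while [9] shows that hidden states are harder to learn and uses additional queries. Finally, the exponents $1/2$ and $1/3$ also separate easy from hard finite partial monitoring games [10]. There the slower rate comes from costly exploration, whereas our receiver has no influence on its observations.

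We borrow several tools: Tikhonov and polynomial regularization [11], Maurey's covering argument as used in [12], exponential weights [13], [14], and Fourier-domain $L^1$ constraints on filters [15].

Section II states the problem and the theorem. Section III derives the equalizer, and Section IV proves the theorem. Section V treats stationary signals. Sections VI and VII contain discussion and open questions. The longer proofs of lemmas are in the Appendix.

## II. Problem Formulation, Equalizer Description, and Main Result

### A. Problem Formulation

The signal $\{x_t\}_{t\in\mathbb Z}$ is any sequence with $|x_t|\le1$. The channel has real taps $h_l$, $|l|\le M$, where $M\ge1$ and $0<\sum_l|h_l|\le1$. Negative lags allow for a decision delay. The observations are
$$Y_t=s_t+N_t,\qquad s_t=\sum_l h_lx_{t-l}.\tag{1}$$
The $N_t$ are independent, with $EN_t=0$, $EN_t^2=\sigma^2>0$ and $Ee^{aN_t}\le e^{\kappa^2a^2/2}$ for all real $a$, where $\kappa\ge\sigma$. This includes Gaussian noise and the bounded noise of [3]. The receiver knows $h,\sigma,\kappa$ and $n$, but not the noise distributions.

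We identify a filter $F$ with its taps $F_l$ and with its response $F(\omega)=\sum_lF_le^{-\mathrm i\omega l}$. Juxtaposition denotes convolution, and $F^*$ is the time reversal of $F$. Thus $s=Hx$ and $(H^*v)_t=\sum_lh_lv_{t+l}$. The norms $\|F\|_1$ and $\|F\|_2$ refer to the taps, and $\|F\|_{L^p}$ refers to the response under normalized measure. The channel has a *null* if $H(\omega)=0$ for some real $\omega$.

For sequences, $\langle a,b\rangle_I=\sum_{t\in I}a_tb_t$ and $\|a\|_I^2=\langle a,a\rangle_I$. We omit $I$ when $I=[1,n]$.

A linear equalizer of order $d$ is a filter $u\in\mathbb R^d$ with lags $0,\dots,d-1$. Observation starts at time $2-d$, so that its delay line is full at time 1. Its risk is
$$\Lambda(u)=E\|uY-x\|^2=\|uHx-x\|^2+n\sigma^2\|u\|_2^2.\tag{2}$$
We use two reference classes. One is $\mathbb R^d$, as in [3]. The other, for which $d=n$, consists of the equalizers with peak gain at most a fixed $R>0$:
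$$\mathcal B_R=\{u\in\mathbb R^n:\|u\|_1\le R\}.$$
The minimax regret of a class $\mathcal U$ is
$$\mathrm{Reg}(\mathcal U)=\inf_{\hat X}\ \sup_{x,\ \text{noise laws}}\ \frac1n\Big(E\|\hat X-x\|^2-\min_{u\in\mathcal U}\Lambda(u)\Big),$$
where $\hat X_t$ may be any function of the observations up to time $t$.

### B. Description of Our Equalizer

*Definition 1:* An estimate $f$ is in *matched form*, with *base* $A\in\mathbb R^d$ and *drive* $v$, if
$$f_t=(AY)_t+(H^*v)_t,\qquad t\ge1,\tag{3}$$
and each $v_t$ depends only on the observations up to time $t-M$. We set $f_t=0$ for $t\le0$ and call $\gamma=Hf-Y$ the *residual*. A filter is *inner* if its lags lie in $[M,d-M)$.

An estimate in matched form is causal. If $V$ is inner, then $VY$ is a drive, and it produces the linear equalizer $A+H^*V$.

Our equalizer runs one estimate (3) for each base in a finite list. Each estimate adapts its drive using its own residual, with a delay of $2M$ steps. For $\mathbb R^d$ the drive is learned by mirror descent. For $\mathcal B_R$ it is a sum of $O(\log n)$ components, each learned by exponential weights. The output is an average of these estimates, with weights that are revised at the ends of long blocks. The three update rules are (9), (8) and (11) below.

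### C. Main Result

The notation $\tilde O(\cdot)$ hides a polynomial in $M$ and $\log n$ whose coefficients depend only on $\sigma,\kappa,R$. In particular, it does not depend on the values of the taps.

**Theorem 1:** Let $n^{1/3}\le d\le n$.

(a) For every channel,
$$\mathrm{Reg}(\mathcal B_R)\le\tilde O(n^{-1/3}),\qquad \mathrm{Reg}(\mathbb R^d)\le\tilde O\big(\sqrt{d/n}\big).$$

(b) If the channel has a null, then for large $n$,
$$\mathrm{Reg}(\mathcal B_R)\ge\frac{c\,n^{-1/3}}{\log^4n},\qquad \mathrm{Reg}(\mathbb R^d)\ge\frac{c\sqrt{d/n}}{\log^4n}.$$

(c) If the channel has no null, then for large $n$,
$$\frac{c\,n^{-1/2}}{\log^4n}\le\mathrm{Reg}(\mathcal B_R)\le\tilde O(n^{-1/2}),\qquad \frac{c\,d/n}{\log^4n}\le\mathrm{Reg}(\mathbb R^d)\le\tilde O(d/n).$$

Here $c>0$ depends on $h$ and $\sigma$. In (c), the factor hidden in $\tilde O$ also depends on $\min_\omega|H(\omega)|$.

*Remark:* Up to logarithmic factors, the theorem gives the following table.

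| Reference class | No null | Nulls of any order |
|---|---|---|
| Peak gain at most $R$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Order $d$ | $d/n$ | $\sqrt{d/n}$ |

The lower bounds use Gaussian noise and hold even for noncausal receivers.

## III. Derivation of the Universal Equalizer

We first fix some conventions. We assume $n\ge(10M)^3$, since otherwise the zero estimate satisfies (a). "With high probability" (w.h.p.) means with probability at least $1-n^{-C}$, for a sufficiently large constant $C$. Learning rates are set using the deterministic factors hidden in $\tilde O$. Recursions may be run past time $n$ for the purpose of analysis.

We use three standard concentration bounds, each valid w.h.p. for $\exp(\tilde O(1))$ variables at once.

- A linear form $\sum a_tN_t$ is $\tilde O(\|a\|_2)$.
- The same holds when $a_t$ depends on earlier noise, with $\|a\|_2$ replaced by a deterministic bound that holds w.h.p.
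- A centered quadratic form in the noise is $\tilde O(1)$ times the Frobenius norm of its matrix (Hanson–Wright [16]).

In the upper bounds, every variable whose mean we take is bounded by a fixed polynomial in $n$ and $\max_{|t|\le4n}|N_t|$. Inequalities that hold w.h.p. therefore hold in expectation, up to a negligible error.

For any interval $I$, changing the order of summation gives
$$|\langle Ha,b\rangle_I-\langle a,H^*b\rangle_I|\le2M\max|a_t|\max|b_t|,\tag{4}$$
with the maxima taken within distance $M$ of $I$. This makes the residual a gradient for the drive.

**Lemma 1:** Let $f,f'$ be in matched form with the same base and with drives $v,v'$. Let $\gamma$ be the residual of $f$. Then
$$E\|f-x\|^2-E\|f'-x\|^2\le2E\langle\gamma,v-v'\rangle+4M\,E\big[\max|f_t-x_t|\max|v_t-v'_t|\big].$$

*Proof:* By convexity, the difference of the losses is at most $2\langle f-x,H^*(v-v')\rangle$. Apply (4). Then use $H(f-x)=\gamma+N$ and $E[N_t(v_t-v'_t)]=0$. ∎

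No inverse of $H$ appears in Lemma 1. Comparing different bases does require an approximate inverse. The next lemma shows that this is affordable when the logarithm of the number of bases is small.

**Lemma 2:** Let $k$ be odd, with $n^{1/3}\le k\le n$. Let $f^\theta$, $\theta\in\Theta$, be in matched form with bases $A_\theta$ and drives $v^\theta$. Suppose that $\log|\Theta|$ and all $\|A_\theta\|_1$ are $\tilde O(1)$. Suppose also that w.h.p., for all $\theta$,
$$\max_{1-M\le t\le n+M}|v_t^\theta|=\tilde O(k),\qquad \|f^\theta\|_I^2=\tilde O(k^2)\tag{5}$$
for every interval $I\subset[1,n]$ of length $k^2$. Then there is a causal $\hat X$ such that, for every $\theta$,
$$E\|\hat X-x\|^2\le E\Big[\|f^\theta-x\|^2+\frac{\|v^\theta\|^2}{8k^2}\Big]+\tilde O\Big(\frac nk+k^2\Big).$$

*Proof:* The estimates are compared over blocks of length $k^2$ through an approximate inverse of gain $k$. See Appendix A. ∎

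It remains to put the reference equalizer in matched form. For $\mathbb R^d$, the normal equations do this. Let $p=1+1/\log n$, and define
$$\|V\|_\star^2=\|HV\|_2^2+\|V\|_{L^p}^2.$$

**Lemma 3:** The minimizer of $\Lambda$ over $\mathbb R^d$ equals $A+H^*V$, where $V$ is inner and $\|V\|_\star=\tilde O(1)$. The filter $A$ is supported on the first $2M$ and last $2M$ lags, and its taps have magnitude at most $\sigma^{-2}$.

*Proof:* See Appendix B. ∎

For $\mathcal B_R$ we modify the reference equalizer instead. Where $|H|\approx\tau$, its response matters only to accuracy $n^{-1/3}/\tau$, and about $\tau^2n^{2/3}$ bits describe it that well. Learning one bit at this gain costs about $\tau^{-2}$. Every scale therefore costs $n^{2/3}$. The next lemma makes this precise, and it also pays for the quadratic penalties that allow the scales to be learned separately.

Choose $J$ with $n^{1/3}\le2^J<2n^{1/3}$, and put $\tau_j=2^{-j}$ and $\lambda_j=\tau_j^2/6$ for $0\le j\le J$.

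**Lemma 4:** Let $d=n$. There is a set $\Theta$ with $\log|\Theta|=\tilde O(1)$, and there are bases $A_\theta\in\mathcal B_R$ and finite sets $\mathcal V_{\theta,j}$ of inner filters, with the following properties.

(a) $\log|\mathcal V_{\theta,j}|=\tilde O(\tau_j^2n^{2/3})$.

(b) For each $u\in\mathcal B_R$ there are $\theta$ and $V_j\in\mathcal V_{\theta,j}$ such that, for every signal,
$$\Lambda\Big(A_\theta+\sum_jH^*V_j\Big)+\sum_j\lambda_jE\|V_jY\|^2\le\Lambda(u)+\tilde O(n^{2/3}).\tag{6}$$

(c) W.h.p., $\tau_j|(VY)_t|$ and $|(H^*VY)_t|$ are $\tilde O(1)$ for all $\theta$, $j$, $V\in\mathcal V_{\theta,j}$ and $|t|\le2n$.

*Proof:* At each scale we cover $\mathcal B_R$ and pick from each cell the filter with the least noise gain at that scale. See Appendix C. ∎

## IV. Analysis

We need a version of exponential weights that tolerates delay and moves slowly.

**Lemma 5:** Let $\mathcal V$ be finite, let $|z_t(V)|\le Z$, and let $\ell_t(z)=2\gamma_tz+\lambda z^2$, where $\lambda>0$ and $2|\gamma_t|+2\lambda Z\le G$. Define
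$$\eta=\frac{\lambda}{4(2M+1)G^2},\tag{7}$$
$$\pi_t(V)\propto\exp\Big(-\eta\sum_{1\le i<t}\ell_i(z_i(V))\Big),\qquad v_t=\sum_V\pi_{t-2M}(V)z_t(V).\tag{8}$$
Then $\|\pi_{t+1}-\pi_t\|_1\le2\eta GZ$, and this bound uses the hypotheses only at time $t$. Moreover,
$$\sum_{t=1}^n\ell_t(v_t)\le\min_V\sum_{t=1}^n\ell_t(z_t(V))+\frac{\log|\mathcal V|}{\eta}.$$

*Proof:* The gain in Jensen's inequality covers the cost of the delay. See Appendix D. ∎

*Proof of Theorem 1(a) for $\mathcal B_R$:* By Lemma 4(c), there is $B=\tilde O(1)$ that w.h.p. bounds all of $|Y_t|$, $|(A_\theta Y)_t|$, $\tau_j|(VY)_t|$ and $|(H^*VY)_t|$.

Fix $\theta$, and let $f$ have base $A_\theta$ and drive $v=\sum_jv^j$. Generate $v^j$ by (8), using the residual of $f$ and
$$\mathcal V=\mathcal V_{\theta,j},\quad z_t(V)=(VY)_t,\quad\lambda=\lambda_j,\quad Z=Z_j=B/\tau_j,\quad G=(4J+9)B.$$
Call the resulting learning rate $\eta_j$. The recursion is well defined: $f_t$ uses weights with indices at most $t-M$, and these use $f$ only up to time $t-1$. For the same reason, $v_t$ depends only on observations up to time $t-M$.

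We show by induction that $|f_t|\le(2J+3)B$. If this holds before time $t$, then $|\gamma_i|\le(2J+4)B$ for $i<t-M$. The hypotheses of Lemma 5 therefore hold at those times. In $(H^*v^j)_t$, replace all the weights by $\pi_{t-M}$. The change is at most
$$4M\eta_jGZ_j^2\le\frac{\lambda_jZ_j^2}{2G}\le B.$$
What remains is an average of the values $(H^*VY)_t$. Hence $|(H^*v^j)_t|\le2B$, which completes the induction. In particular, (5) holds with $k=2^J+1$.

Given $u$, take $\theta$ and $V_j$ from Lemma 4(b). Apply Lemma 1 with $v'=\sum_jV_jY$, and add the penalties to both sides. With Lemma 5 at each scale and (6), this gives
$$E\Big[\|f-x\|^2+\sum_j\lambda_j\|v^j\|^2\Big]\le\Lambda(u)+\sum_j\frac{\log|\mathcal V_{\theta,j}|}{\eta_j}+\tilde O(n^{2/3}).$$
The sum on the right is $\tilde O(n^{2/3})$ by Lemma 4(a) and (7). Since $\sum_j\lambda_j^{-1}\le8k^2$, Cauchy–Schwarz gives $\|v\|^2/(8k^2)\le\sum_j\lambda_j\|v^j\|^2$. Lemma 2 now yields total regret $\tilde O(n^{2/3})$. ∎

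*Proof of Theorem 1(a) for $\mathbb R^d$:* Let the bases range over a grid of mesh $1/n$ for the $4M$ taps in Lemma 3. Rounding to this grid changes the minimum of $\Lambda$ by $\tilde O(1)$. Let $\mathcal V$ be the $\|\cdot\|_\star$-ball of inner filters whose radius is the bound in Lemma 3.

W.h.p., every stretch of at most $d$ noise samples in $[-2n,2n]$ has a Fourier transform bounded by $\tilde O(\sqrt d)$. This follows by a union bound over a fine frequency grid. Since $VY=(HV)x+VN$, we obtain, for all inner $V$,
$$|(VY)_t|\le K\|V\|_\star,\qquad K=\tilde O(\sqrt d).$$

The function $\|V\|_{L^p}^2/(2(p-1))$ is 1-strongly convex in the $L^p$ norm [17]. Hence $\Psi(V)=\|V\|_\star^2/(2(p-1))$ is 1-strongly convex in $\|\cdot\|_\star$. Its Bregman divergence $D_\Psi$ is $\tilde O(1)$ on $\mathcal V$. For each base $A$, set $V_t=0$ for $t\le1$, and run
$$V_{t+1}=\arg\min_{V\in\mathcal V}\{\eta\gamma_t(VY)_t+D_\Psi(V,V_t)\},\qquad v_t=(V_{t-2M}Y)_t,\tag{9}$$
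with $\eta=\sqrt{d/n}\,/\,(16(2M+1)K^2)$. Then $v_t$, $f_t$ and $\gamma_t$ are all $\tilde O(\sqrt d)$.

The standard mirror descent bounds [18] are $\|V_{t+1}-V_t\|_\star\le\eta K|\gamma_t|$ and
$$\sum_{t\in I}\gamma_t\big((V_t-V)Y\big)_t\le\frac{\max D_\Psi}{\eta}+\eta K^2\|\gamma\|_I^2$$
for every interval $I\subset[1,n]$ and every $V\in\mathcal V$. By the first bound, the delay adds at most $2M\eta K^2(\|\gamma\|_I^2+\tilde O(d))$. Also, $\|\gamma\|_I^2\le2\|f\|_I^2+\tilde O(n)$. Therefore
$$\langle\gamma,v-VY\rangle_I\le\tfrac18\sqrt{d/n}\,\|f\|_I^2+\tilde O(\sqrt{nd}).\tag{10}$$

First take $V=0$. By (4), w.h.p.,
$$\langle\gamma,v\rangle_I=\langle f-x,f-AY\rangle_I-\langle N,v\rangle_I+\tilde O(d)\ge\tfrac12\|f\|_I^2-\tilde O(|I|+\sqrt{nd}).$$
Together with (10), this gives $\|f\|_I^2=\tilde O(|I|+\sqrt{nd})$. Thus (5) holds when $k$ is the least odd integer with $k\ge(nd)^{1/4}$. It also follows that the right side of (10) is $\tilde O(\sqrt{nd})$ for $I=[1,n]$.

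Now take $V$ and the rounded base from Lemma 3. Lemma 1 gives $E\|f-x\|^2\le\min\Lambda+\tilde O(\sqrt{nd})$. Lemma 2 adds $\tilde O(nd/k^2+n/k+k^2)$, which is $\tilde O(\sqrt{nd})$ because $d\ge n^{1/3}$. ∎

All four lower bounds come from one construction.

**Lemma 6:** Let the noise be Gaussian and let $n^{1/3}\le d\le n$. Put $\Gamma=\sqrt{d/n}/\log^4n$ if the channel has a null, and $\Gamma=(d/n)/\log^4n$ otherwise. There are $c,C>0$, depending on $h$ and $\sigma$, for which the following holds when $n$ is large. For every estimator $\hat X$ based on $\{Y_t\}_{-n<t\le n}$, there are a signal $x$ and a filter $u\in\mathbb R^d$ with
$$\|u\|_1^2\le Cd\,\Gamma,\qquad E\|\hat X-x\|^2-\Lambda(u)\ge cn\Gamma.$$

*Proof:* The signal occupies a random set of narrow bands that the receiver cannot identify. See Appendix E. ∎

*Proof of Theorem 1(b) and of the lower bounds in (c):* For $\mathbb R^d$, apply Lemma 6 directly. For $\mathcal B_R$, apply it with order $\lceil n^{1/3}\rceil$ if there is a null and $\lceil n^{1/2}\rceil$ otherwise. In both cases $\|u\|_1^2=O(\log^{-4}n)$, so $u\in\mathcal B_R$ for large $n$. ∎

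For the last part, and in Appendix A, we use the second-order weights of [14]. Start from uniform weights on a finite set $\Theta$. In round $b$, receive scores $r_b(\theta)$ with $\sum_\theta\pi_b(\theta)r_b(\theta)=0$, and set
$$\pi_{b+1}(\theta)\propto\pi_b(\theta)\exp\big(\eta r_b(\theta)-\eta^2r_b(\theta)^2\big).\tag{11}$$
If $|\eta r_b|\le1/2$ throughout, the inequality $e^{a-a^2}\le1+a$ shows that every normalizing constant is at most 1. Hence, for all $\theta$,
$$\sum_br_b(\theta)\le\frac{\log|\Theta|}{\eta}+\eta\sum_br_b(\theta)^2.\tag{12}$$

*Proof of the upper bounds in Theorem 1(c):* Let $m=\lceil10\log n/\min|H|^2\rceil$ and $L=2Mm$. The filters
$$Q=(1-|H|^2)^m,\qquad W=H^*(1-Q)/|H|^2$$
have lags in $[-L,L]$. Put $\tilde x=WY=x-Qx+WN$. The term $Qx$ is $\tilde O(n^{-10})$, and we ignore it.

Treat each residue class of time modulo $2L+1$ separately. At time $t$, all earlier values of $\tilde x$ in the class are measurable with respect to $\mathcal F_t=\sigma(N_i:i<t-L)$.

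Let $A$ range over a grid of mesh $1/n$ of filters with lags in $[0,L]$ and taps bounded by $\max(R,1/\sigma)$. By (2), this range contains the first taps of the best reference equalizer. For each $A$, predict the label $\tilde x_t-(AY)_t$ from the features $(Y_{t-i})_{L<i<d}$ by supervised online regression. Labels and features are w.h.p. $\tilde O(1)$, and we clip the predictions at this level. For such data, the square-loss regret is $\tilde O(d)$ against weights of bounded Euclidean norm [19], and $\tilde O(\sqrt n)$ against weights of $\ell_1$ norm at most $R$ [20].

Let $f^A_t$ be the prediction plus $(AY)_t$. If the first $L+1$ taps of $u$ equal $A$, then $f_t^A-(uY)_t$ is $\mathcal F_t$-measurable, and so is uncorrelated with $(WN)_t$. The two regret bounds therefore hold in expectation with $x$ in place of $\tilde x$.

Finally, average the $f^A$ by (11). With bars denoting current weighted averages, use
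$$r_t(A)=(\tilde x_t-\bar f_t)(f_t^A-\bar f_t)-\sigma^2\sum_iW_i(A_i-\bar A_i).$$
The weights are $\mathcal F_t$-measurable. Thus $Er_t=E[(x_t-\bar f_t)(f^A_t-\bar f_t)]$ and $E(f^A_t-\bar f_t)^2\ge\sigma^2E\|A-\bar A\|_2^2$. It follows that $Er_t^2\le\tilde O(1)E(f_t^A-\bar f_t)^2$, up to a negligible error. Also,
$$E(x_t-\bar f_t)^2-E(x_t-f_t^A)^2=2Er_t-E(f_t^A-\bar f_t)^2.$$
By (12), with a sufficiently large $1/\eta=\tilde O(1)$, the averaging costs $\tilde O(1)$ per residue class. Rounding to the grid also costs $\tilde O(1)$. ∎

## V. Stochastic Setting

Let $\{X_t\}$ be stationary, independent of the noise, and bounded by 1. Let $\mathbb D$ be the infimum of $E(X_0-(uY)_0)^2$ over causal FIR filters of all orders. This is the error of the causal Wiener equalizer.

**Corollary 1:** On every channel, the equalizers of Theorem 1(a) satisfy
$$\frac1nE\|\hat X-X\|^2\le\min_{u\in\mathcal U}E(X_0-(uY)_0)^2+\delta_n,$$
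where $\delta_n$ is the bound stated there for the class $\mathcal U$. With $\mathcal U=\mathbb R^d$ and $d=\lceil\sqrt n\rceil$, the limit superior of the left side is at most $\mathbb D$.

*Proof:* Condition on the signal and apply Theorem 1(a). The mean of a minimum is at most the minimum of the means, and stationarity gives the first claim. As $d$ grows, the minimum over $\mathbb R^d$ decreases to $\mathbb D$. ∎

## VI. Discussion

### A. Comparison With Inverting the Channel

An informal calculation shows why the matched form is useful. A direct extension of [3] would invert $H$ where $|H|\ge\tau$ and ignore the other frequencies. Over $\mathcal B_R$, the resulting bounds are $\tau$ for the bias and $1/(\tau\sqrt n)$ for the fluctuation. These balance at $n^{-1/4}$. Our equalizer applies an approximate inverse only to the choice of base, which takes $\tilde O(1)$ bits.

### B. Computation

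The equalizer for $\mathbb R^d$ runs $n^{O(M)}$ copies of (9), and each step is a convex program. The equalizer for $\mathcal B_R$ keeps weights on $\exp(\tilde O(n^{2/3}))$ filters. It establishes the rate but is not a practical algorithm.

## VII. Concluding Remarks and Future Work

A receiver that knows its channel and noise level can match the best long linear equalizer on every bounded signal, without training. The optimal rate depends on the channel only through the presence of a null.

Several questions remain. We have not determined the logarithmic factors or the best dependence on $M$. Our guarantees concern expected error, and the matching bounds for $\mathbb R^d$ require $d\ge n^{1/3}$. We do not know whether the rate $n^{-1/3}$ for $\mathcal B_R$ can be reached in polynomial time. Finally, our proofs use the fact that scalar filters commute, so channels with several inputs need a further idea.

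## Appendix

### A. Proof of Lemma 2

*An approximate inverse.* Write $|H(\omega)|=\sin\phi$, and define
$$Q=\frac{\sin k\phi}{k\sin\phi}=\frac1k\sum_{|i|<k/2}\cos2i\phi,\qquad W=\frac{H(1-Q)}{|H|^2}.$$
The function $Q$ is a polynomial of degree $(k-1)/2$ in $|H|^2$ with constant term 1. Hence $Q$, $QH$, $W$ and $WH$ have lags in $[-kM,kM]$. Using $1-\cos2i\phi\le2|i|\sin\phi$, we get
$$H^*W=1-Q,\qquad |Q|\le1,\qquad|QH|\le1/k,\qquad|W|\le k.\tag{13}$$
Also, $\|WH\|_1\le2\sqrt{2kM+1}$. Therefore $(WY)_t=\tilde O(k)$ w.h.p.

*The algorithm.* Divide $[1,n]$ into blocks of length $k^2$. On an incomplete last block output zero, at a cost of at most $k^2$. For a full block $I$, let $I^\circ$ be $I$ with $kM$ points removed from each end.

Let $\bar f,\bar v,\bar A$ be the averages under the weights held at the start of the block. Output $\hat X=\bar f$ on $I$. Put $\delta f=f^\theta-\bar f$, and use $\delta$ in the same way for other quantities. At the end of the block, compute
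$$g(\theta)=\sum_{t\in I^\circ}\big[Y_t(WA_\theta Y)_t-\sigma^2(WA_\theta)_0\big]+\langle Y,v^\theta\rangle_I.$$
With $\mu=1/(8k^2)$, apply (11) to the scores
$$r(\theta)=\delta g-\langle\bar f,\delta f\rangle_I-\mu\langle\bar v,\delta v\rangle_I.$$

*Bias.* Write $g=\xi+\langle s,WA_\theta Y\rangle_{I^\circ}+\langle s,v^\theta\rangle_I$, where
$$\xi(\theta)=\sum_{t\in I^\circ}\big[N_t(WA_\theta Y)_t-\sigma^2(WA_\theta)_0\big]+\langle N,v^\theta\rangle_I.$$
By (4), (5) and (13), w.h.p.,
$$g-\xi=\langle x,f^\theta\rangle_I-\langle x,A_\theta Y\rangle_{I\setminus I^\circ}-\langle x,QA_\theta Y\rangle_{I^\circ}+\tilde O(k).$$
The second term is $\tilde O(k)$. The signal part of the third is at most $\|x\|_I\|A_\theta x\|_I/k=\tilde O(k)$ in magnitude. When $A_\theta$ is a pure delay, its noise part is a linear form with coefficient norm at most $k$. A union bound over the $d$ delays makes this part $\tilde O(k)$ for all $\theta$. Thus, w.h.p.,
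$$r=\rho+\delta\xi+\tilde O(k),\qquad\rho=\langle x-\bar f,\delta f\rangle_I-\mu\langle\bar v,\delta v\rangle_I.\tag{14}$$

*Size.* Let $S=\|\delta f\|_I^2+\mu\|\delta v\|_I^2$. By (5) and Cauchy–Schwarz, w.h.p. $S=\tilde O(k^2)$ and $\rho^2\le\tilde O(k^2)S$.

For a pure delay, the first sum in $\xi$ consists of a linear form with coefficient norm $O(k)$ and a centered quadratic form with Frobenius norm at most $k^2$. The second sum is a martingale whose coefficients have norm $\tilde O(k^2)$. Hence, w.h.p., $\xi$ and $r$ are $\tilde O(k^2)$ for all $\theta$.

*Variance.* Condition on the noise before the block. Then $\delta A$ is fixed and $E\delta\xi=0$. On $I^\circ$, write $W\delta A\,Y=a+BN_I$, where $N_I$ is the noise in the block and $a,B$ are fixed. Independence and the bounded fourth moments show that the first sum in $\delta\xi$ has variance at most
$$C(\|a\|_2^2+\sigma^2\|B\|_F^2)=C\,E\|W\delta A\,Y\|_{I^\circ}^2,$$
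where $C$ depends only on $\sigma,\kappa$. The second sum has variance $\sigma^2E\|\delta v\|_I^2$.

By (3), $W\delta A\,Y=W\delta f-(1-Q)\delta v$ on $I^\circ$. Its norm there is at most $k\|\delta f\|_I+2\|\delta v\|_I$. Therefore $E(\delta\xi)^2\le O(k^2)ES$. With (14), this gives
$$Er^2\le\tilde O(k^2)(ES+1).$$

*Conclusion.* Choose $1/\eta=\tilde O(k^2)$ so large that $|\eta r|\le1/2$ w.h.p. and $\eta Er^2\le(ES+1)/2$. There are at most $n/k^2$ blocks, so (12) and (14) give
$$\sum_{\text{blocks}}E(2\rho-S)\le\tilde O(k^2+n/k).$$
The lemma follows from the identity
$$2\rho-S=\|\bar f-x\|_I^2+\mu\|\bar v\|_I^2-\|f^\theta-x\|_I^2-\mu\|v^\theta\|_I^2.\qquad∎$$

### B. Proof of Lemma 3

Let $u$ be the minimizer, and put $e=x-uHx$ on $[1,n]$. Comparison with the zero filter in (2) gives $\|e\|^2\le n$ and $\|u\|_2\le1/\sigma$. The normal equations are $n\sigma^2u_i=\sum_te_ts_{t-i}$. Equivalently,
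$$u_i=\sum_lh_la_{i+l}\quad(0\le i<d),\qquad a_i=\frac1{n\sigma^2}\sum_{t=1}^ne_tx_{t-i}.$$
We have $|a_i|\le\sigma^{-2}$. Let $V$ be the restriction of $a$ to $[M,d-M)$. Then $A=u-H^*V$ has the stated support and size, and $\|HV\|_2=\|u-A\|_2=\tilde O(1)$.

On the inner lags, $n\sigma^2a$ is the cross-correlation of $e$ with the restriction of $x$ to $(-n,n]$. By Cauchy–Schwarz and Parseval, the transform of this cross-correlation has $L^1$ norm at most $\sqrt2\,n$. Restricting to an interval of lags convolves the transform with a Dirichlet kernel, whose $L^1$ norm is $O(\log n)$. Hence $\|V\|_{L^1}=O(\log n)$.

Finally, $\|V\|_{L^\infty}\le n\|V\|_{L^1}$, so $\|V\|_{L^p}\le n^{1-1/p}\|V\|_{L^1}=O(\log n)$. ∎

### C. Proof of Lemma 4

*Regularized division by the channel.* Let $T$ be convolution with $h$, mapping filters on $[0,n)$ to filters on $[-M,n+M)$. Then $T^*U$ is the restriction of $H^*U$ to $[0,n)$. For $0\le j\le J$, define
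$$Q_j=\tau_j^2(T^*T+\tau_j^2)^{-1},\qquad U_j(\Delta)=T(T^*T+\tau_j^2)^{-1}\Delta.$$
Thus $T^*U_j(\Delta)=(1-Q_j)\Delta$. Put
$$P_0=1-Q_0,\qquad P_j=Q_{j-1}-Q_j\ \ (1\le j\le J),\qquad P_{J+1}=Q_J.$$
These matrices commute, are positive semidefinite, and sum to the identity.

Call the $4M$ taps of $U_j(u)$ outside $[M,n-M)$ its *boundary taps*. For $u\in\mathcal B_R$ they are bounded by $R2^J$. Cover the range of all $4M(J+1)$ boundary taps by closed cubes of side $1/n$. Let $\mathcal C_\theta$, $\theta\in\Theta$, be the nonempty preimages of these cubes in $\mathcal B_R$. Then $\log|\Theta|=\tilde O(1)$.

*Cells.* Every $u\in\mathcal B_R$ is the mean of a random filter that is either zero or $\pm R$ times a pure delay. Average $m$ independent copies of this filter. A grid of $O(n)$ frequencies determines the supremum of a trigonometric polynomial of degree $n$ within a factor of 2. By Hoeffding's inequality on this grid, some realization of the average is within $O(R\sqrt{\log n/m})$ of $u$ in $L^\infty$. There are at most $(2n+1)^m$ realizations.

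For $j\le J$, we can therefore cover $\mathcal C_\theta$ by $\exp(\tilde O(4^{J-j}))$ compact subsets of $L^\infty$ diameter at most $R2^{j-J}$. Call these the cells of level $j$. At level $J+1$ use the single cell $\mathcal C_\theta$, whose diameter is at most $2R$.

In each cell of level $j$, choose a *representative* that minimizes $w^TP_jw$. Let $A_\theta$ be the representative at level $J+1$. For each pair of representatives $w,w'$ at levels $j,j+1$, delete the boundary taps of $U_j(w-w')$. The resulting inner filters form $\mathcal V_{\theta,j}$. This proves (a).

*Frequency responses.* Let $\Delta=w-w'$ and $U=U_j(\Delta)$, and let $V$ be $U$ with its boundary taps deleted. Since $w,w'\in\mathcal C_\theta$, we have $\|U-V\|_1\le4M/n$. The taps of $H^*U$ outside $[0,n)$ involve only boundary taps of $U$. Hence $\tilde\Delta=H^*U+Q_j\Delta$ satisfies $\|\tilde\Delta-\Delta\|_1\le4M/n$.

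Since $U=\tau_j^{-2}H(Q_j\Delta)$, we can solve frequency by frequency:
$$U=\frac{H\tilde\Delta}{|H|^2+\tau_j^2},\qquad Q_j\Delta=\frac{\tau_j^2\tilde\Delta}{|H|^2+\tau_j^2}.\tag{15}$$

*Proof of (c).* We have $\|\tilde\Delta\|_1=\tilde O(1)$. By (15), it suffices to show that $(FY)_t=\tilde O(1)$ w.h.p. for $|t|\le4n$, for the two filters
$$F=\frac{\tau_jH}{|H|^2+\tau_j^2}\qquad\text{and}\qquad F=\frac{\tau_j^2}{|H|^2+\tau_j^2}.$$
Both have $\|F\|_2\le1$, which bounds $FN$. In both cases $FH$ is an $O(1)$-Lipschitz function of $H$, and $H$ is $M$-Lipschitz in $\omega$. By Cauchy–Schwarz and Parseval,
$$\|FH\|_1\le\|FH\|_{L^\infty}+2\|(FH)'\|_{L^2}=O(M).$$
This bounds $Fs$.

*Proof of (b).* Given $u$, choose $\mathcal C_\theta\ni u$ and a cell containing $u$ at each level. Let $w_j$ be their representatives, and put $\Delta_j=w_j-w_{j+1}$. Then
$$\|u-w_0\|_{L^\infty}\le R2^{-J},\qquad\tau_j\|\Delta_j\|_{L^\infty}\le3R2^{-J}.\tag{16}$$
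Write $U_j=U_j(\Delta_j)$, let $V_j$ be its inner part, and set
$$u'=A_\theta+\sum_{j=0}^JT^*U_j=w_0-\sum_{j=0}^JQ_j\Delta_j=\sum_{j=0}^{J+1}P_jw_j.$$
The filter $u''=A_\theta+\sum_jH^*V_j$ satisfies $\|u''-u'\|_1=\tilde O(1/n)$.

We first bound the signal terms in (6). By (15) and (16),
$$\|(u''-u)H\|_{L^\infty}=\tilde O(2^{-J}),\qquad\tau_j\|V_jH\|_{L^\infty}=\tilde O(2^{-J}).$$
The outputs on $[1,n]$ involve at most $3n$ samples of $x$, and $\|uHx-x\|\le(R+1)\sqrt n$. Therefore
$$\|u''Hx-x\|^2+\sum_j\lambda_j\|V_jHx\|^2\le\|uHx-x\|^2+\tilde O(n^{2/3}).$$

For the noise terms, since $\|V_j\|_2\le\|U_j\|_2$, it suffices to prove
$$\|u'\|_2^2+\sum_j\lambda_j\|U_j\|_2^2\le\sum_jw_j^TP_jw_j\le\|u\|_2^2.\tag{17}$$
The second inequality holds because $w_j^TP_jw_j\le u^TP_ju$ for each $j$.

For the first, work in one coordinate of an orthonormal eigenbasis of $T^*T$, with eigenvalue $a\ge0$. All quantities become scalars, with $Q_j=\tau_j^2/(a+\tau_j^2)$. This coordinate contributes $Q_j(1-Q_j)\Delta_j^2$ to $\tau_j^2\|U_j\|_2^2$. Direct substitution gives
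$$Q_j(1-Q_j)\le\tfrac43\min(P_j,P_{j+1}).$$
Using $\Delta_j^2\le2(w_j-u')^2+2(w_{j+1}-u')^2$, we obtain
$$\sum_jQ_j(1-Q_j)\Delta_j^2\le\frac{16}3\sum_jP_j(w_j-u')^2=\frac{16}3\Big(\sum_jP_jw_j^2-u'^2\Big).$$
Divide by 6 and sum over the coordinates. This proves (17), and hence (6). ∎

### D. Proof of Lemma 5

Write $\ell_t$ also for the function $V\mapsto\ell_t(z_t(V))$. Interpolate the weights by $\pi_{i+a}\propto\pi_ie^{-a\eta\ell_i}$ for $i\ge1$ and $0\le a\le1$. They are constant before time 1.

The loss is $G$-Lipschitz on $[-Z,Z]$, so $|\partial_a\log\pi_{i+a}|\le2\eta GZ$. This gives the first claim. Also,
$$2\eta GZ(2M+1)=\frac{\lambda Z}{2G}\le\frac14.$$
Weights at times at most $2M+1$ apart therefore agree within a factor of 2, and so do variances under them.

Let $\nu_t=\mathrm{Var}_{\pi_t}z_t$. For $\max(1,t-2M)\le i\le t$,
$$|\partial_aE_{\pi_{i+a}}\ell_t|=\eta|\mathrm{Cov}_{\pi_{i+a}}(\ell_i,\ell_t)|\le\eta G^2(\nu_i+\nu_t).$$
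Put $m_t=-\eta^{-1}\log E_{\pi_t}e^{-\eta\ell_t}=\int_0^1E_{\pi_{t+a}}\ell_t\,da$. Then
$$\ell_t(v_t)=E_{\pi_{t-2M}}\ell_t-\lambda\mathrm{Var}_{\pi_{t-2M}}z_t\le m_t+\eta G^2\sum_{i=\max(1,t-2M)}^t(\nu_i+\nu_t)-\frac{\lambda\nu_t}2.$$
After summing over $t$, the variance terms are nonpositive by (7). The sum of the $m_t$ telescopes, and it is at most $\min_V\sum_t\ell_t+\eta^{-1}\log|\mathcal V|$. ∎

### E. Proof of Lemma 6

Constants in this proof may depend on $h$ and $\sigma$. By reducing $d$ by a constant factor if necessary, we may assume that $d/n$ is below a small constant.

*The band.* Suppose $H$ has a zero of order $m$ at $\omega_0\in[0,\pi]$. Set
$$w=10(d/n)^{1/(4m-2)},\qquad\tau=w^m,\qquad S=\frac1{w\log^2n}.$$
Take the band of frequencies at distance between $w$ and $2w$ from $\omega_0$, on a side that lies in $(0,\pi)$. If there is no null, take the band $[1,2]$, with $w=\tau=1$ and $S=\sqrt{d/n}/\log^2n$.

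In both cases $wd\ge10$. Within distance $w/2$ of the band, $|H|\asymp\tau$ and $|H'|=O(\tau/w)$. Moreover,
$$Sw\le\log^{-2}n,\qquad S\tau^2\asymp\frac{\sqrt{d/n}}{\log^2n},\qquad wS^2\tau^2\asymp\Gamma.\tag{18}$$

*The random signal.* Let $\nu_i$ run over the multiples of $\pi/d$ in the band. Their number is of order $wd$. Fix a small constant $\epsilon>0$, and let $F_i$ consist of the first $b=\lfloor\epsilon n/d\rfloor$ multiples of $2\pi/n$ that are at least $\nu_i$. These sets are disjoint and lie in $(0,\pi)$.

Let the $\beta_i$ be Bernoulli$(\alpha)$ with $\alpha\le1/2$, and let the $\xi_\omega,\xi'_\omega$ be standard Gaussian, all independent. Put
$$x_t=\sqrt{2S/n}\ \sum_i\beta_i\sum_{\omega\in F_i}(\xi_\omega\cos\omega t+\xi'_\omega\sin\omega t).$$
This signal has period $n$. The *gain* of an estimator is $E\|x\|^2-E\|\hat X-x\|^2$.

*Every estimator has small gain.* Average the two observed periods and pass to the real Fourier basis. After a rotation at each frequency and a rescaling, a sufficient statistic has one coordinate
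$$Z=\sqrt\rho\,\beta_i\xi+\zeta,\qquad\rho=2S|H(\omega)|^2/\sigma^2,$$
for each signal coefficient $\sqrt S\beta_i\xi$. The $\zeta$ are independent standard Gaussians.

Let $\mathsf L$ be the likelihood ratio for $\beta_i=1$ against $\beta_i=0$, and let $E_0$ denote expectation under $\beta_i=0$. The posterior mean of the coefficient is
$$\frac{\alpha\mathsf L}{1-\alpha+\alpha\mathsf L}\cdot\frac{\sqrt{S\rho}}{1+\rho}\,Z.$$
Its second moment is at most $2\alpha^2S\rho\,E_0[\mathsf L^2Z^2]$. A Gaussian integral gives
$$E_0[\mathsf L^2Z^2]=\frac{1+\rho}{1-\rho}\prod_{\rho'}(1-\rho'^2)^{-1/2},$$
where the product runs over the $2b$ coordinates in the group. This is $O(1)$, because $b\max\rho'^2=o(1)$ by (18).

There are $O(wn)$ coefficients, and the posterior mean maximizes the gain. Every estimator therefore has gain at most $C_1\alpha^2n\Gamma$.

*A linear equalizer has larger gain.* For $0\le l<d$, let $g_l=E[x_ts_{t-l}\mid\beta]$. Then $g=\sum_i\beta_ig^{(i)}$, where
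$$g^{(i)}_l=\frac{2S}n\sum_{\omega\in F_i}\mathrm{Re}\big(H(\omega)e^{-\mathrm i\omega l}\big)=\frac{2Sb}n\Big[\mathrm{Re}\big(H(\nu_i)e^{-\mathrm i\nu_il}\big)+O(\epsilon\tau)\Big].$$
Since $\nu_i\in(0,\pi)$ is a multiple of $\pi/d$, the squares of the main term in brackets sum over $l$ to $d|H(\nu_i)|^2/2$. For a small fixed $\epsilon$, it follows that $\|g^{(i)}\|_2^2\ge cS^2\tau^2/d$. Independence of the $\beta_i$ gives
$$E\|g\|_2^2\ge\alpha(1-\alpha)\sum_i\|g^{(i)}\|_2^2\ge c'\alpha\Gamma.$$
On the other hand, Parseval's identity over a full period gives $\|g\|_2^2=O(\Gamma)$ for every $\beta$.

Take $u=g/(2\sigma^2)$. Then $\|u\|_1^2\le d\|u\|_2^2=O(d\,\Gamma)$. Given $\beta$, the covariance matrix of $(Y_t,\dots,Y_{t-d+1})$ has norm at most $\sigma^2+O(S\tau^2)\le2\sigma^2$. The conditional gain of $u$ per symbol is thus at least
$$2u^Tg-2\sigma^2\|u\|_2^2=\|g\|_2^2/(2\sigma^2).$$
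Its total gain is at least $c_1\alpha n\Gamma$. Neither $c_1$ nor $C_1$ depends on $\alpha$. A small constant $\alpha$ therefore makes the average regret of every estimator at least $c_1\alpha n\Gamma/2$.

*The amplitude constraint.* We may clip $\hat X$ to $[-1,1]$, since this can only reduce its loss on admissible signals. By (18), $x_t$ is conditionally Gaussian with variance $O(\log^{-2}n)$. Hence
$$P\big(\max_t|x_t|>1\big)\le2n\exp(-c\log^2n).$$
By Cauchy–Schwarz, this event contributes at most $o(1)$ to the average regret. Since $n\Gamma\to\infty$, some admissible $x$ and its associated $u$ have regret at least $c_1\alpha n\Gamma/4$. ∎

## References

[1] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. Wiley, 1949.

[2] S. Haykin, Ed., *Unsupervised Adaptive Filtering*, vols. I–II. Wiley, 2000.

[3] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1068–1083, 2009.

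[4] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

[5] L. Cavalier, G. K. Golubev, D. Picard, and A. B. Tsybakov, "Oracle inequalities for inverse problems," *Ann. Statist.*, vol. 30, 2002.

[6] L. Cavalier and Y. Golubev, "Risk hull method and regularization by projections of ill-posed inverse problems," *Ann. Statist.*, vol. 34, 2006.

[7] Y. C. Eldar, "Generalized SURE for exponential families: Applications to regularization," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[8] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[9] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159, 2026.

[10] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring—Classification, regret bounds, and algorithms," *Math. Oper. Res.*, vol. 39, 2014.

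[11] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*. Kluwer, 1996.

[12] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, 2008.

[13] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[14] O. Wintenberger, "Optimal learning with Bernstein online aggregation," *Mach. Learn.*, vol. 106, 2017.

[15] Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovsky, "Adaptive recovery of signals by convex optimization," in *Proc. COLT*, 2015.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, vol. 115, 1994.

[18] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, 2003.

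[19] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, pp. 213–248, 2001.

[20] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, 1997.
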